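# OPTIMALITY OF THE GAUSSIAN SMOOTHING NEWTON METHOD FOR LARGE RANDOM COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest error that $k$ Newton systems can achieve on two classes of random monotone complementarity problems, in the limit $n\to\infty$ with $k$ fixed. The first class consists of Gaussian linear programs with proportional dimensions and a planted interior point. The second consists of randomly rotated linear complementarity problems whose matrix is bounded, and uniformly positive definite on a fixed fraction, greater than one half, of the dimensions. A competing method may choose its diagonal scalings and right-hand sides arbitrarily, but it reaches the matrix only through Newton systems. These must have inverses of norm at most $n^{1/8}$, and are solved up to noise of size $\exp(-n^{1/25})$. For every $k$, the optimum is attained by a one-step smoothing Newton method with Gaussian smoothing. The optimal error decreases with limiting ratio $1/\sqrt3$ in the first class and with order $3/2$ in the second.

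AMS Mathematics Subject Classification: 90C33, 90C05, 65Y20.

*Key words and phrases:* Complementarity problem, Smoothing Newton method, Average-case complexity, Lower bound.

## 1. Introduction

The monotone linear complementarity problem asks for $x,s\in R^n$ with
$$x\ge0,\qquad s=Mx+q\ge0,\qquad x^Ts=0,\tag{1.1}$$
where $M$ is positive semidefinite and need not be symmetric. The optimality conditions of a linear program have the same form, with a more general linear relation between $x$ and $s$.

Smoothing Newton, semismooth Newton and primal-dual interior point methods all solve systems with a matrix $D_1+D_2M$, where $D_1,D_2$ are nonnegative and diagonal. They differ in how they choose these diagonals and the right-hand side. Many smoothing functions have been proposed for this purpose [4, 7, 13]. Zheng and Liu [18] introduced a penalized Chen–Harker–Kanzow–Smale (CHKS) function and a method that solves one system per iteration. On random problems built from $M=A^TA+B$, it took fewer iterations than a method with another smoothing function, and the count varied little with $n$. This leads to two questions. Which smoothing function is best on such problems? Can any other use of the same number of systems do better?

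The available theory gives upper bounds. Dai, Diao, Liu and Zhang [5] proved a polynomial worst-case bound for a smoothing Newton method. For Todd's random linear programs [16], Ye [17] obtained $O(\sqrt n\log n)$ interior point iterations with high probability. Anstreicher, Ji, Potra and Ye [1] obtained an expected $O(n\log n)$ iterations from an infeasible start. Mizuno, Todd and Ye [9] argued heuristically for much smaller counts. We know of no earlier result that identifies the best Newton-type method on a random model.

We answer both questions for the two models of Section 2. Throughout, $n\to\infty$ with the number of steps fixed, and the competing methods are those of Definition 1, which includes the restrictions on conditioning and precision stated in the abstract.

(a) The Newton method with Gaussian smoothing has an explicit limiting error $\mu_k$ after $k$ steps. This error is also its smoothing parameter (Theorem 2).

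(b) No Newton-type method does better, for any $k$. Its squared error exceeds $\mu_k^2$ by its squared distance from our iterate (Theorem 4). For linear programs, no other smoothing of the plus function gives a full-step method that is optimal at every step (Corollary 2).

(c) The optimal number of systems for accuracy $\varepsilon$ is asymptotic to $\log(1/\varepsilon)/\log\sqrt3$ for the linear programs, about $4.19$ per decimal digit. For the complementarity problems it is asymptotic to $\log\log(1/\varepsilon)/\log(3/2)$ (Corollary 1). In particular, quadratic convergence cannot hold uniformly in the dimension.

Our tools come from approximate message passing. We use Bolthausen's conditioning technique [2], in the form developed for orthogonal matrices in [14], and the divergence-free coordinates of [8]. Iterations with orthogonal Gaussian increments appear in [10]. The closest results to (b) are those of Celentano, Montanari and Wu [3] and Montanari and Wu [11], who found the optimal first-order methods for certain estimation problems. They count matrix-vector products, whereas one Newton system can do the work of unboundedly many products. The new point is that all vectors produced within one solve are coordinatewise *affine* in the Gaussian variables that the solve reveals. This limits the progress of the solve exactly.

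Section 2 gives the models and the algorithm. Section 3 computes its error, Section 4 proves optimality, and Section 5 lists numerical values.

We write $\langle u,v\rangle=u^Tv/n$ and $\|u\|=\langle u,u\rangle^{1/2}$. The Euclidean norm is $\|\cdot\|_2$, and matrices carry the operator norm. The vector of ones is $e$, scalar functions act componentwise, and $t_\pm=\max\{\pm t,0\}$. The variable $Z$ is standard normal with distribution function $\Phi$. The orthogonal projection onto a subspace $\mathcal S$ is $P_{\mathcal S}$, and $W_2$ is the quadratic Wasserstein distance. We write $u\approx v$ if the difference tends to zero in norm, in probability. We say that $u$ is *near* $\mathcal S$ if $u\approx P_{\mathcal S}u$. "With high probability" means with probability tending to one. Constants $C$ do not depend on $n$.

## 2. Preliminaries and smoothing method

In this section we write both models as one equation,
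$$z=c+Q\varphi(z),\qquad Q=UQ_0U^T,\quad c=Uc_0.\tag{2.1}$$
Here $U$ is a uniformly distributed orthogonal matrix, $Q_0$ and $c_0$ are deterministic, and $\varphi$ is a scalar function. Each model also has a starting vector $y=Uy_0$. We then state the algorithm and show that it is well defined.

**Model I (linear programs).** Let $A$ be an $m\times n$ matrix of independent standard normal entries, with $m/n\to\alpha\in(0,1)$. Consider the following instance of Todd's model:
$$\min\ e^Tx\quad\text{subject to}\quad Ax=Ae,\quad x\ge0.$$
Let $P$ be the projection onto the row space of $A$, which is uniformly distributed. The optimality conditions are
$$P(x-e)=0,\qquad (I-P)(s-e)=0,\qquad x,s\ge0,\qquad x^Ts=0.$$
Put
$$\zeta=\Phi^{-1}(\alpha),\quad \omega=\mathbb E(Z+\zeta)_+,\quad a=\omega+\sqrt{\alpha-\operatorname{Var}(Z+\zeta)_+},\quad b=a-\zeta.$$
The radicand is positive by the Gaussian Poincaré inequality. Hence $a>\omega$, $b>0$ and $\mathbb E((Z+\zeta)_+-a)^2=\alpha$. Replacing $\alpha$ by $1-\alpha$ exchanges $a$ and $b$. Substituting $ax=(z+\zeta)_+$ and $bs=(z+\zeta)_-$ gives (2.1) with
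$$\varphi(t)=(t+\zeta)_+-a-\alpha t,\qquad Q=\frac{I-P}{1-\alpha}-\frac P\alpha,\qquad c=0.$$
Set $y=0$, $\rho_0=\tau=0$ and $\sigma^2=1/(\alpha(1-\alpha))$.

**Model II (rotated complementarity problems).** In (1.1) let $M=UM_0U^T$ and $q=Uq_0\ne0$. We assume that $M_0$ is positive semidefinite and $\|M_0\|\le C$. We also assume, for a fixed $\beta>0$, that at least $(\frac12+\beta)n$ eigenvalues of $S_0=(M_0+M_0^T)/2$ are at least $\beta$.

For $\lambda>0$ we have
$$\tfrac\lambda n\operatorname{tr}(\lambda I+M_0)^{-1}\le\tfrac\lambda n\operatorname{tr}(\lambda I+S_0)^{-1}\le\tfrac12-\beta+\lambda/\beta,$$
and the left side tends to $1$ as $\lambda\to\infty$, uniformly in $n$. After rescaling $x$ by a factor bounded above and below, and adjusting $\beta$, we may therefore assume $\operatorname{tr}(I+M)^{-1}=n/2$. Substituting $x=z_+$ and $s=z_-$ gives (2.1) with
$$\varphi(t)=|t|,\qquad Q=(I+M)^{-1}(I-M),\qquad c=-2(I+M)^{-1}q.$$
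We assume $\operatorname{tr}Q^TQ/n\to\sigma^2>0$. The identity $I-Q_0^TQ_0=4(I+M_0)^{-T}S_0(I+M_0)^{-1}$ shows that $\sigma<1$. Scale $q$ so that $\|c\|^2=\tau^2:=1-\sigma^2$. Let $y$ be the projection of $c$ onto the line through $q$; it is a nonzero multiple of $q$. We assume that $\|y\|^2$ has a limit $\rho_0$.

In both models $\|Q\|\le C$, $\rho_0<1$, $\langle c-y,y\rangle=0$, and $\varphi$ is $1$-Lipschitz and not affine. Direct calculation gives
$$\tfrac1n\operatorname{tr}Q\to0,\qquad \tfrac1n\operatorname{tr}Q^TQ\to\sigma^2,\tag{2.2}$$
$$\mathbb E\varphi'(Z)=0,\qquad \tau^2+\sigma^2\mathbb E\varphi(Z)^2=1,\qquad \sigma^2\mathbb E\varphi'(Z)^2\le1.\tag{2.3}$$
The last inequality is an equality in Model I.

Our smoothing function is
$$\varphi_\mu(t)=\mathbb E\varphi(t+\mu Z).$$
This amounts to replacing $t_+$ by $t\Phi(t/\mu)+\mu\Phi'(t/\mu)$, the Chen–Mangasarian function [4] of the normal density. For $0\le\rho\le1$ and $\mu=\sqrt{1-\rho}$, define
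$$\Psi(\rho)=\tau^2+\sigma^2\mathbb E\varphi_\mu(\sqrt\rho Z)^2.$$
Let $\nu$ be the Newton map of the scalar equation $\Psi(\rho)=\rho$:
$$\nu(\rho)=\rho+\frac{\Psi(\rho)-\rho}{1-\Psi'(\rho)}.$$

**Lemma 1.** *On $[0,1)$ we have $\Psi'(\rho)=\sigma^2\mathbb E\varphi_\mu'(\sqrt\rho Z)^2<1$, and $\nu$ is nondecreasing. The sequence $\rho_{k+1}=\nu(\rho_k)$ increases strictly to $1$.*

*Proof.* Let $f_j$ be the coefficients of $\varphi$ in the orthonormal Hermite basis. Then $\Psi(\rho)=\tau^2+\sigma^2\sum_jf_j^2\rho^j$, and the same expansion for $\varphi'$ gives the formula for $\Psi'$. Thus $\Psi$ is strictly convex, and (2.3) says that $\Psi(1)=1$ and $\Psi'(1)\le1$. It follows that $\Psi'(\rho)<1$, $\Psi(\rho)>\rho$ and $\rho<\nu(\rho)<1$ on $[0,1)$. By continuity, $\rho_k\to1$. Finally, $\nu'=(\Psi-\rho)\Psi''/(1-\Psi')^2\ge0$. □

**Algorithm 2.1.** (Gaussian smoothing Newton method)

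Step 0: Set $z^0=y$ and $k=0$.

Step 1: Set $\mu_k=\sqrt{1-\rho_k}$ and $T_k=\operatorname{diag}\varphi_{\mu_k}'(z^k)$.

Step 2: Solve
$$(I-QT_k)\Delta z^k=c+Q\varphi_{\mu_k}(z^k)-z^k.\tag{2.4}$$

Step 3: Set $z^{k+1}=z^k+\Delta z^k$ and $\rho_{k+1}=\nu(\rho_k)$. Increase $k$ by one and return to Step 1.

We next relate (2.4) to the usual Newton systems. Given $z$ and $v$, put
$$(u,w)=(v+\alpha z,\ v-(1-\alpha)z)\ \text{ in Model I},\qquad (u,w)=\tfrac12(v+z,\ v-z)\ \text{ in Model II}.$$
The equation $z=\lambda c+Qv$ means $Pu=(I-P)w=0$ in Model I and $w=Mu+\lambda q$ in Model II. A primal-dual Newton system consists of these linear equations and a prescribed value of $D_1u+D_2w$, where $D_1,D_2\ge0$ are diagonal and $D_1+D_2$ is nonsingular. Known shifts of $u$ and $w$ can be absorbed in that value. With $\Theta=(D_1+D_2)^{-1}D_2$, the last condition reads $v=Tz+r$, where $T=\Theta-\alpha I$ in Model I and $T=2\Theta-I$ in Model II. Every such system therefore has the form
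$$z=\lambda c+Q(Tz+r),\qquad T\text{ diagonal},\quad\|T\|\le1.\tag{2.5}$$
Conversely, (2.4) is one primal-dual system, so $Q$ need not be formed.

**Definition 1.** A *$k$-step Newton-type method* knows $Q_0,c_0,y_0,\varphi$ and $y$, but not $U$. It makes $k$ calls. In each call it chooses $(T,r,\lambda)$ and receives the solution of (2.5) plus $\exp(-n^{1/25})$ times an independent standard normal vector. It may also use $Q^T$ in place of $Q$. We require that, with high probability, every call satisfies
$$\|r\|+|\lambda|\le n,\qquad \|(I-QT)^{-1}\|\le n^{1/8},\tag{2.6}$$
with $Q^T$ in a transposed call. The choices and the final output are arbitrary measurable functions of the earlier answers and of independent randomness.

No continuity or memory restriction is imposed. We count solves rather than factorizations, and a product with $M$ counts as one call. Line searches are free, since an answer determines both $u$ and $w$. The bound on the inverse in (2.6) holds for all $T$ if $M$ is uniformly positive definite. By (2.8) below, it also holds whenever all $\Theta_{ii}$ lie in $[n^{-1/9},1-n^{-1/9}]$.

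**Lemma 2.** *Let $0<\gamma<\gamma'\le1$, and let $\Pi$ project onto a uniformly distributed subspace of dimension at least $\gamma'n$. There is $\eta\in(0,1)$ such that, with high probability,*
$$\eta\|u\|\le\|\Pi u\|+2\|u-u'\|\tag{2.7}$$
*for all $u$ and all $u'$ with at most $\gamma n$ nonzero entries.*

*Proof.* For a fixed unit vector $u$, the beta distribution of $\|\Pi u\|^2$ gives $\Pr(\|\Pi u\|\le2\eta)\le(C\eta)^{\gamma'n}$. The unit vectors with at most $\gamma n$ nonzero entries have an $\eta$-net of size at most $2^n(3/\eta)^{\gamma n}$. For small $\eta$, a union bound gives $\|\Pi u'\|\ge\eta\|u'\|$ for all such $u'$. The triangle inequality gives (2.7). □

In Model I we use (2.7) for $\Pi=P$ and $\Pi=I-P$, with $\gamma=\frac12\min\{\alpha,1-\alpha\}$. In Model II we take $\gamma=\frac12+\frac\beta2$, and $\Pi$ projects onto the eigenvectors of $(M+M^T)/2$ with eigenvalue at least $\beta$. Then $\langle u,Mu\rangle\ge\beta\|\Pi u\|^2$. A vector is called *sparse* if it has at most $\gamma n$ nonzero entries.

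**Theorem 1.** *In both models Algorithm 2.1 is well defined. For each $\mu>0$ there is $C_\mu$ such that, with high probability, $\|(I-QT)^{-1}\|\le C_\mu$ for all $T=\operatorname{diag}\varphi_\mu'(z)$ with $\|z\|\le2$.*

*Proof.* Let $d=Q(Td+r)$. The pair associated with $(d,Td+r)$ is $u=\Theta d+r'$, $w=-(I-\Theta)d+r'$, where $r'$ is $r$ or $r/2$. It satisfies $\langle u,w\rangle\ge0$ and
$$\langle u,w\rangle+\langle\Theta(I-\Theta)d,d\rangle\le\|r\|\|d\|+\|r\|^2.\tag{2.8}$$
Here $\Theta_{ii}=\Phi((z_i+\zeta)/\mu)\in(0,1)$, with $\zeta=0$ in Model II. Taking $r=0$ shows that $I-QT$ is nonsingular.

Now suppose $\|z\|\le2$, $\|d\|=1$ and $\|r\|\le\delta\le1$. Outside a set of at most $\gamma n$ indices we have $|z_i|\le2/\sqrt\gamma$, so $\Theta_{ii}(1-\Theta_{ii})$ is bounded below there. By (2.8), $u$ and $w$ are within $O(\sqrt\delta)$ of sparse vectors. In Model I, (2.7) gives $\|u\|+\|w\|=O(\sqrt\delta)$. In Model II the same follows from $\beta\|\Pi u\|^2\le\langle u,w\rangle\le2\delta$ and $w=Mu$. Since $d=u-w$, this is impossible for small $\delta$.

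Hence $(I-QT)^{-1}Q$ is bounded, and so is $(I-QT)^{-1}=I+(I-QT)^{-1}QT$. □

## 3. Convergence analysis

In this section we compute the error of Algorithm 2.1. All statements refer to Models I and II. We first show that an approximate solution with nearly normal entries is close to the exact solutions.

We use Gordon's inequality [6] in the form given in [15]. If $S\subset R^n$ is compact and $g\in R^n$, $g'\in R^m$ are independent standard normal vectors, then for every $t$,
$$\Pr\Big(\min_{u\in S}\|Au\|_2<t\Big)\le2\Pr\Big(\min_{u\in S}\big(\|g'\|_2\|u\|_2-g^Tu\big)\le t\Big).\tag{3.1}$$

**Lemma 3.** *For each $\varepsilon>0$ there is $\delta>0$ for which the following holds with high probability. Suppose that $\|z-c-Q\varphi(z)\|\le\delta$ and that the empirical law of the entries of $z$ is within $\delta$ of $N(0,1)$ in $W_2$. Then (2.1) is solvable, and every solution is within $\varepsilon$ of $z$.*

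*Proof.* Case 1: Model II. Put $x=z_+$ and $s=z_-$, so that $\|s-Mx-q\|\le C\delta$. For small $\delta$, at least $(\frac12-\frac\beta4)n$ entries of $s$ exceed a constant $s_0>0$.

Let $x^t$ solve (1.1) with matrix $M+tI$, where $0\le t\le\delta$. Such a solution exists for $t>0$. Complementarity of both pairs gives, for $d=x^t-x$,
$$\langle d,Md\rangle+\langle x^t,s\rangle\le C\delta\|d\|.$$
Where $s_i>s_0$ we have $d_i=x_i^t\ge0$. By Markov's inequality, all but $\beta n/4$ of these entries are at most $C\delta\|d\|$. So $d$ is within $C\delta\|d\|$ of a sparse vector. For small $\delta$, (2.7) gives $\langle d,Md\rangle\ge\beta\eta^2\|d\|^2/4$. Hence $\|d\|\le C\delta$, and the slack vectors also differ by at most $C\delta$. Letting $t\downarrow0$ proves existence, and the case $t=0$ gives the estimate.

Case 2: Model I. The program is solvable because $x=s=e$ is primal and dual feasible. In this case we write $x,s$ for the scaled variables $ax,bs$. Put $x=(z+\zeta)_+$. Then
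$$\|P(x-ae)\|\le\delta,\qquad \langle e,x\rangle\le\omega+\delta,\qquad \big|\|x-ae\|-\sqrt\alpha\big|\le\delta.$$
Let $(x^*,s^*)$ be a solution. From $\langle x^*-ae,s^*-be\rangle=0$ we get $\langle e,s^*\rangle\le b$. Thus all but $\gamma n$ entries of $s^*-be$ are bounded by a constant, and (2.7) gives $\|s^*-be\|\le C$. Therefore
$$b\langle e,x^*-x\rangle\le\langle x-x^*,s^*-be\rangle\le C\delta.$$
Every point $u$ of the segment from $x-ae$ to $x^*-ae$ thus satisfies $\|Pu\|\le\delta$ and
$$u\ge-ae,\qquad\langle e,u\rangle\le\omega-a+C\delta.\tag{3.2}$$

Fix a small $\kappa>0$. Let $S$ be the set of $u$ satisfying (3.2) and $|\|u\|-\sqrt\alpha|=\kappa$. We show that the segment misses $S$ when $\delta$ is small compared with $\kappa^2$.

Put $u_g=(g+\zeta)_+-ae$. Then $\|u_g\|^2\approx\langle g,u_g\rangle\approx\alpha$ and $\langle e,u_g\rangle\approx\omega-a$. The variational inequality for projection onto the orthant reads $\langle g-u_g-be,u-u_g\rangle\le0$. Hence, uniformly on $S$ and with $t=\|u\|/\|u_g\|$,
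$$\sqrt\alpha\|u\|-\langle g,u\rangle\ \ge\ \|u_g\|\|u\|-\langle u_g,u\rangle-C\delta-o_P(1)\ =\ \frac{\|u-tu_g\|^2}{2t}-C\delta-o_P(1).$$
On $S$ we have $|t-1|\approx\kappa/\sqrt\alpha$. If $t>1$, then $u-tu_g\ge(t-1)a$ at the indices where $u_g=-a$, whose proportion tends to $1-\alpha$. If $t<1$, then
$$\langle e,tu_g-u\rangle\ge(1-t)(a-\omega)-C\delta-o_P(1).$$
In both cases $\|u-tu_g\|\ge\kappa/C$. By (3.1), $\|Au\|_2/n\ge\kappa^2/C$ on $S$ with high probability. On the segment, however, $\|Au\|_2/n\le3\delta$, because $\|A\|\le3\sqrt n$ with high probability.

So the segment misses $S$ and stays in the shell $|\|u\|-\sqrt\alpha|<\kappa$. The parallelogram law, applied to its endpoints and midpoint, gives $\|x-x^*\|^2\le16\kappa$. The same argument with $P$ and $I-P$ exchanged bounds $\|s-s^*\|$. Since $\kappa$ is arbitrary, the lemma follows. □

We now describe what is learned about $U$ from adaptive products. An *exploration* is a sequence of $N=O(n^{3/10})$ moves. Each move multiplies a vector by $U$ or by $U^T$. The vector may depend on earlier results and on independent randomness. A product with $Q$ or $Q^T$ takes two moves, and computing $c$ or $y$ takes one.

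Let $\mathcal E_j$ be the span of the inputs to $U^T$ and the outputs of $U$ in the first $j$ moves. Given the history $\mathcal F_j$, the matrix $U^T$ is known on $\mathcal E_j$. By invariance of the uniform distribution and induction on $j$, it is a uniformly distributed isometry between the orthogonal complements.

If move $j$ enlarges the space, Gram–Schmidt orthogonalization gives a new unit vector $w_j\perp\mathcal E_{j-1}$ and its image $\tilde w_j=U^Tw_j$. In a $U$-move, $\tilde w_j$ is known in advance and $w_j$ is uniform on the unit sphere of $\mathcal E_{j-1}^\perp$. In a $U^T$-move the roles are reversed. We represent the uniform vector as the normalized projection of a standard normal vector $g_j$ that is independent of $\mathcal F_{j-1}$, and we include $g_j$ in $\mathcal F_j$. If the move does not enlarge the space, $g_j$ is drawn but not used.

Let $\mathcal G_j$ be the span of the $w_i$, $i\le j$, that come from $U$-moves. Let $\mathcal V_j$ be the span of those from $U^T$-moves. Then $\mathcal E_j=\mathcal G_j\oplus\mathcal V_j$. We omit the index when $j=N$.

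**Lemma 4.** *In every exploration the following hold, uniformly over vectors of bounded norm.*

*(a) For fixed $d$ and $u^1,\dots,u^d$ in $\mathcal G$, or in the span of the $g_j$, the empirical law of the rows $(u_i^1,\dots,u_i^d)$ is within $o_P(1)$ in $W_2$ of the centered normal law with covariance $(\langle u^i,u^j\rangle)$.*

*(b) For $v,v'\in\mathcal V$, we have $\langle Qv,Qv'\rangle\approx\sigma^2\langle v,v'\rangle$ and $\langle Qv,v'\rangle\approx0$. The inner products of $v$ and $Qv$ with $c$ and $y$ are $\approx0$.*

*(c) Let $j$ be a deterministic time. If $v\in\mathcal V\ominus\mathcal V_j$, then $P_{\mathcal G_j}Qv\approx0$. For any given $\mathcal F_j$-measurable unit vector $u$, we have $P_{\mathcal G\ominus\mathcal G_j}u\approx0$.*

*Proof.* The uniform vector of move $j$ differs from $g_j$ by $O(N/n)$ in expected squared norm. Since $N^2/n\to0$, we may replace these vectors by the $g_j$ in all linear combinations whose coefficients have bounded Euclidean norm. Moreover, for a deterministic bounded matrix $H$, the matrix
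$$(\langle g_i,Hg_j\rangle)_{i,j\le N}-\tfrac1n(\operatorname{tr}H)I$$
has expected squared Frobenius norm $O(N^2/n)$. In particular, the $g_j$ are asymptotically orthonormal.

(a) For $d$ fixed orthonormal coefficient vectors, the rows are independent $N(0,I_d)$ vectors. The $W_2$ distance has mean $o(1)$ and is an $n^{-1/2}$-Lipschitz function of the entries. So it exceeds a fixed $\varepsilon$ with exponentially small probability. A net of size $\exp(O(Nd))$ covers all orthonormal coefficient vectors. General $d$-tuples are bounded linear images of these.

(b) The vector $U^Tv$ is a combination of uniform vectors. Apply the estimate above with $H=Q_0$ and $H=Q_0^TQ_0$, and use (2.2). For the last assertion, note that $\mathbb E\sum_j\langle g_j,h\rangle^2=N\|h\|^2/n$ for deterministic $h$.

(c) For $l\le j<i$, the numbers $\langle\tilde w_l,Q_0g_i\rangle$ and $\langle u,g_i\rangle$ have second moment $O(1/n)$. There are $O(N^2)$ of them. □

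By (a), averages of continuous functions of quadratic growth may be replaced by normal expectations. In particular, bounded vectors near $\mathcal G$ are uniformly square integrable: with high probability, their restrictions to index sets of small proportion have small norm.

Let $\mathcal D\subset\mathcal E$ be the span of the vectors that the exploration multiplies by $Q$. Call a bounded vector $v$ *regular* if it is near $\mathcal D$ and $P_{\mathcal G}v\approx0$. Such a vector is near $\mathcal V$, and $Qv$ is near $\mathcal E$. For regular $v,v'$, part (b) therefore gives
$$Qv\text{ is near }\mathcal G,\qquad\langle Qv,Qv'\rangle\approx\sigma^2\langle v,v'\rangle,\qquad\langle Qv,c\rangle\approx\langle Qv,y\rangle\approx0.\tag{3.3}$$
Likewise, $c$ and $y$ are near $\mathcal G$ if the exploration computes them.

We check regularity as follows. Let $v=F(u^1,\dots,u^d)$, where $F$ is continuous with linear growth and the $u^i$ are bounded and near $\mathcal G$. Suppose that $F(X)$ is uncorrelated with the components of $X$ for each limiting normal law $X$ of the rows. Then $P_{\mathcal G}v\approx0$, by (a) applied with one additional vector of $\mathcal G$.

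To solve $Jd=h$ with $J=I-QT$ inside an exploration, we use the Landweber iteration
$$d_0=0,\qquad d_{i+1}=d_i+L^{-2}J^T(h-Jd_i),\qquad L=1+\|Q_0\|.\tag{3.4}$$
If $\|J^{-1}\|\le\kappa$, its error after $K$ steps is at most $\kappa\|h\|\exp(-K/(L\kappa)^2)$.

The *reference run* is the following list of $O(\log^2n)$ moves. It computes $c$ and $y$ and performs $\lfloor\log n\rfloor$ steps of Algorithm 2.1, solving each system by $\lfloor\log n\rfloor$ steps of (3.4). In step $k$ it also computes $r_j=(QT_k)^jr_0$ for $j\le\log n$, where $r_0$ is the right side of (2.4).

**Lemma 5.** *Consider an exploration that contains the reference run. For each fixed $k$, $z^k$ is near $\mathcal G$, $\varphi_{\mu_k}(z^k)$ is regular, and*
$$\langle z^i,z^k\rangle\approx\rho_i\quad(i\le k).$$
*The iterates computed exactly, with the noise of Definition 1, and in the reference run differ by $o_P(1)$.*

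*Proof.* We first treat the reference run, by induction on $k$. Suppose that $z^0,\dots,z^k$ are near $\mathcal G$ with the stated inner products; this holds for $k=0$. By Lemma 4(a), their rows have the limiting law $(B_{\rho_0},\dots,B_{\rho_k})$, where $B$ is a standard Brownian motion. For $1\le i\le k$, Theorem 1 and (3.4) give $z^i\approx c+Qv^i$, where
$$v^i=\varphi_{\mu_{i-1}}(z^{i-1})+T_{i-1}(z^i-z^{i-1}).$$
As part of the induction we assume that these vectors are near $\mathcal D$.

Let $\mathcal H_i$ be the space of variables $X+Y(B_{\rho_i}-B_{\rho_{i-1}})$, where $X,Y$ are square integrable functions of $B_{\rho_0},\dots,B_{\rho_{i-1}}$. These spaces increase with $i$. By Gaussian integration by parts, the limiting variable of $v^i$ is the projection of $\varphi(B_1)$ onto $\mathcal H_i$. The limiting variable of $\varphi_{\mu_k}(z^k)$ is $\mathbb E[\varphi(B_1)\mid B_{\rho_0},\dots,B_{\rho_k}]$. By (2.3), $\varphi(B_1)$ is uncorrelated with every $B_\rho$. Hence the $v^i$ and $\varphi_{\mu_k}(z^k)$ are regular, and
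$$\langle\varphi_{\mu_k}(z^k)-v^k,v^i\rangle\approx0\qquad(1\le i\le k).$$
For $k\ge1$ we have $r_0\approx Q(\varphi_{\mu_k}(z^k)-v^k)$. For $k=0$ we have $r_0=c-y+Q\varphi_{\mu_0}(y)$. In both cases, (3.3) shows that $r_0$ is near $\mathcal G$ and asymptotically orthogonal to $z^0,\dots,z^k$.

Suppose that $r_j$ has these two properties. In the limit its entries are then independent of those of $z^0,\dots,z^k$. Since $\mathbb E\varphi_{\mu_k}'(B_{\rho_k})=0$, the vector $T_kr_j$ is regular. It is also asymptotically orthogonal to $v^1,\dots,v^k$. By (3.3), $r_{j+1}$ has the same two properties, and
$$\|r_{j+1}\|^2\approx\Psi'(\rho_k)\|r_j\|^2.$$
For each fixed $p$,
$$\Delta z^k\approx r_0+\dots+r_{p-1}+(I-QT_k)^{-1}r_p.$$
The last term is arbitrarily small for large $p$, by Theorem 1 and $\Psi'(\rho_k)<1$. So $\Delta z^k$ is near $\mathcal G$ and asymptotically orthogonal to $z^0,\dots,z^k$, and $v^{k+1}$ is regular. Taking norms in $z^{k+1}\approx c+Qv^{k+1}$ gives
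$$\rho_k+\|\Delta z^k\|^2\approx\Psi(\rho_k)+\Psi'(\rho_k)\|\Delta z^k\|^2.$$
Thus $\|\Delta z^k\|^2\approx\rho_{k+1}-\rho_k$, which completes the induction.

Finally, let $\bar z^k\approx z^k$ be an exact or noisy iterate, with diagonal matrix $\bar T_k$. The diagonal of $\bar T_k-T_k$ has bounded entries and is $\approx0$. Since $\Delta z^k$ is uniformly square integrable, $(\bar T_k-T_k)\Delta z^k\approx0$. So $\Delta z^k$ solves the system at $\bar z^k$ up to a residual $o_P(1)$. Theorem 1 gives $\bar z^{k+1}\approx z^{k+1}$. □

**Theorem 2.** *In Models I and II, equation (2.1) is solvable with high probability. For any choice of solution $z^*$ and each fixed $k$,*
$$\|z^*\|\approx1,\qquad\langle z^k,z^*\rangle\approx\rho_k,\qquad\|z^k-z^*\|\approx\mu_k.$$
*In every exploration that contains the reference run, $z^*$ is near $\mathcal G$ and $\varphi(z^*)$ is regular.*

*Proof.* By (2.4), $|\varphi_\mu-\varphi|\le\mu$ and Lemma 5,
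$$\|z^l-c-Q\varphi(z^l)\|\le C\|\Delta z^l\|+C\mu_l\le C\mu_l+o_P(1).$$
The empirical law of $z^l$ tends to $N(0,\rho_l)$. Given $\varepsilon>0$, Lemma 3 therefore applies for every large fixed $l$. It gives solvability and $\|z^l-z^*\|\le\varepsilon$ with high probability. All assertions follow from Lemma 5 on letting $l\to\infty$. □

**Theorem 3.** *(a) In Model I, $\mu_{k+1}/\mu_k\to1/\sqrt3$ for every $\alpha\in(0,1)$.*

*(b) In Model II, put $\chi=\pi(1-\sigma^2)/(2\sigma^2)$ and $\theta_k=\arccos\rho_k$. Then*
$$\cos\theta_{k+1}=\frac{\chi+\sin\theta_k}{\chi+\theta_k},\tag{3.5}$$
*and $\mu_{k+1}^2/\mu_k^3\to\sqrt2/(3\chi)$. Formula (3.5) also holds in Model I for $\alpha=1/2$, with $\chi=0$.*

*Proof.* (a) Here $\varphi''$ is a unit mass at $-\zeta$. So $\Psi''(\rho)/\sigma^2$ is the standard bivariate normal density with correlation $\rho$ at $(-\zeta,-\zeta)$:
$$\Psi''(\rho)=\frac{\sigma^2\exp(-\zeta^2/(1+\rho))}{2\pi\sqrt{1-\rho^2}}\sim C_\alpha(1-\rho)^{-1/2}\qquad(\rho\to1).$$
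Since $\Psi(1)=\Psi'(1)=1$, integration gives
$$1-\Psi'(\rho)\sim2C_\alpha(1-\rho)^{1/2},\qquad\Psi(\rho)-\rho\sim\tfrac43C_\alpha(1-\rho)^{3/2}.$$
Hence $1-\nu(\rho)\sim(1-\rho)/3$.

(b) For $\rho=\cos\theta$ we have
$$\Psi(\rho)=1-\sigma^2+\tfrac{2\sigma^2}\pi\big(\sin\theta+(\tfrac\pi2-\theta)\cos\theta\big),\qquad\Psi'(\rho)=\sigma^2\big(1-\tfrac{2\theta}\pi\big).$$
This gives (3.5). The limit follows from $\mu_{k+1}^2=(\theta_k-\sin\theta_k)/(\chi+\theta_k)$ and $\theta_k\sim\sqrt2\mu_k$. In Model I with $\alpha=1/2$, we have $\sigma\varphi(t)=|t|-2\mathbb E|Z|$. This yields the displayed function $\Psi$ with $\sigma$ replaced by $1$. □

## 4. Optimality analysis

In this section we compare Algorithm 2.1 with all Newton-type methods. The main lemma says that vectors which are affine in new Gaussian variables cannot detect the nonlinear part of $\varphi$.

Split the moves of an exploration into three consecutive deterministic blocks $J_0,J_1,J_2$. Let $\mathcal F$ be the history after $J_0$. For $\xi\in R^N$ with $\|\xi\|_2=1$, put
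$$Y^l=\sum_{j\in J_l}\xi_jg_j\quad(l=0,1,2),\qquad\mu^2=\sum_{j\notin J_0}\xi_j^2,$$
$$R(\xi)=\varphi(Y^0+Y^1+Y^2)-\varphi_\mu(Y^0)-\varphi_\mu'(Y^0)Y^1,$$
where the last product is componentwise.

**Lemma 6.** *Let $X$ be an $n\times d$ matrix with $d=o(n)$. Suppose that its $i$th row is an affine function of $((g_j)_i)_{j\in J_1}$ with $\mathcal F$-measurable coefficients. Let $\mathcal A$ be its range. Then, for each fixed $\mu_*>0$,*
$$\sup\{\|P_{\mathcal A}R(\xi)\|:\ \|\xi\|_2=1,\ \mu\ge\mu_*\}\approx0.$$

*Proof.* Write $\mathbb E'$ for expectation given $\mathcal F$. For fixed $\xi$ and $h\in R^d$, the pairs $(R_i(\xi),(Xh)_i)$ are conditionally independent, and each $(Xh)_i$ is normal, possibly degenerate. The definition of $\varphi_\mu$ and Gaussian integration by parts give $\mathbb E'R_i=0$ and $\mathbb E'R_i(g_j)_i=0$ for $j\in J_1$. Together with the Lipschitz property of $\varphi$, this yields
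$$\mathbb E'R_i(Xh)_i=0,\qquad|R_i|\le1+2|Y_i^1|+|Y_i^2|,\qquad\mathbb E'R_i^2\le16.\tag{4.1}$$

The matrix $X$ may be arbitrarily ill conditioned, so we truncate. Fix $\Lambda\ge1$, and let $[u]$ denote $u$ clipped to $[-\Lambda,\Lambda]$ in each coordinate. If $\|u\|=1$, at most $n/\Lambda^2$ coordinates are clipped. By (4.1) and Lemma 4(a), the vectors $R(\xi)$ are uniformly square integrable. Hence, uniformly in $\xi$ and in unit vectors $u$,
$$|\langle R(\xi),u-[u]\rangle|\le\varepsilon(\Lambda)+o_P(1),\tag{4.2}$$
where $\varepsilon(\Lambda)\to0$ as $\Lambda\to\infty$.

Next we claim that, uniformly in $\xi$ and $h$,
$$\langle R(\xi),[Xh]\rangle\approx\mathbb E'\langle R(\xi),[Xh]\rangle,\qquad\|[Xh]\|^2\approx\mathbb E'\|[Xh]\|^2.\tag{4.3}$$
The expectations here are taken with $\xi$ and $h$ held fixed. By uniform integrability, we may clip $R$ at a large constant level, at an arbitrarily small cost. The functions $t\mapsto[t^Th]$ on $R^d$ form a bounded class of pseudodimension at most $d$. For fixed $\xi$, symmetrization and the covering bound for such classes [12, Sections 2–4 and 7] show that the expected supremum over $h$ of either deviation is $O(\sqrt{d/n})$. These bounds require independence but not identical distributions. By the bounded differences inequality, each supremum exceeds a fixed positive number with exponentially small probability.

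We may therefore take a union bound over a net of values of $\xi$, which has size $\exp(O(N))$. For $\mu\ge\mu_*$, the functions $\varphi_\mu(t)$ and $\varphi_\mu'(t)$ are Lipschitz in $(\mu,t)$. By the Cauchy–Schwarz inequality, with high probability,
$$\tfrac1n\sum_i|R_i(\xi)-R_i(\xi')|\le C\|\xi-\xi'\|_2$$
for all admissible $\xi,\xi'$, and the same holds after taking $\mathbb E'$. This extends the estimate from the net and proves (4.3).

It remains to bound the expectations. Let $V=(Xh)_i$ and $v^2=\mathbb E'V^2$, so that $\mathbb E'V^4\le3v^4$. If $v\le\Lambda^{1/4}$, then (4.1) and $|V-[V]|\le V^2/\Lambda$ give
$$|\mathbb E'R_i[V]|\le7\Lambda^{-1/2}.$$
If $v>\Lambda^{1/4}$, the Paley–Zygmund inequality gives $\mathbb E'[V]^2\ge\Lambda^{1/2}/24$. In that case
$$|\mathbb E'R_i[V]|\le4(\mathbb E'[V]^2)^{1/2}\le20\Lambda^{-1/4}\mathbb E'[V]^2.$$
Average over $i$ and apply (4.2) and (4.3). For all $\xi$ and all $h$ with $\|Xh\|=1$, we obtain
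$$|\langle R(\xi),Xh\rangle|\le\varepsilon(\Lambda)+27\Lambda^{-1/4}+o_P(1).$$
Since $\Lambda$ is arbitrary, the lemma follows. □

**Theorem 4.** *Consider Model I or II, and fix $k$. Algorithm 2.1 is a Newton-type method. The output $\hat z$ of any $k$-step Newton-type method in the sense of Definition 1 satisfies*
$$\langle\hat z,z^*-z^k\rangle=o_P(1)\|\hat z\|.\tag{4.4}$$
*Consequently,*
$$\|\hat z-z^*\|^2=\mu_k^2+(1+o_P(1))\|\hat z-z^k\|^2+o_P(1).\tag{4.5}$$

*Proof.* The first assertion follows from Theorem 1 and Lemma 5. We run the given method and Algorithm 2.1 side by side, so that each of $k$ rounds contains two calls.

*Step 1: simulation.* Replace each exact solve by $K=\lceil n^{3/10}\rceil$ steps of (3.4), and then add the noise. Under (2.6), this changes the mean of the answer by at most $Cn^2\exp(-n^{1/20}/C)$. That is negligible compared with the noise level, even after multiplication by $\sqrt n$. Given $U$ and the past, the two answers thus have total variation distance $o(1)$. We can couple the two processes so that all answers agree with high probability. It suffices to treat the simulated process.

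This process is an exploration. We precede it by a round $0$ that computes $y$, and follow it by the reference run. From now on, $\mathcal F_l,\mathcal E_l,\mathcal G_l,\mathcal V_l$ refer to the end of round $l$.

By Theorem 2,
$$z^*\approx\sum_j\xi_jw_j\approx\sum_j\xi_jg_j$$
for a random unit vector $\xi$ supported on the $U$-moves that enlarge the space. Let $p_l$ be the sum of $\xi_j^2$ over rounds $0,\dots,l$. Then $p_l\approx\|P_{\mathcal G_l}z^*\|^2$. We prove by induction that
$$p_l\le\rho_l+o_P(1)\qquad(0\le l\le k).\tag{4.6}$$

*Step 2: the information about $z^*$.* Put $v^*=\varphi(z^*)$, which is near $\mathcal V$. By (2.1) and Lemma 4(c),
$$P_{\mathcal G_l}z^*\approx P_{\mathcal G_l}(c+QP_{\mathcal V_l}v^*).$$
For $l=0$ the right side is $y$, so $p_0\approx\rho_0$. In general, Lemma 4(b) gives
$$p_l\le\tau^2+\sigma^2\|P_{\mathcal V_l}v^*\|^2+o_P(1).\tag{4.7}$$

*Step 3: the effect of one round.* Let $l\ge1$. The diagonals $T,T'$ and vectors $r,r'$ chosen in round $l$ are $\mathcal F_{l-1}$-measurable. Let $J_1$ be the set of moves of this round. Let $X$ have the columns
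$$T^i(T')^{i'}u,\qquad0\le i,i'\le2N,$$
where $u$ runs over $r$, $r'$, a basis of $\mathcal E_{l-1}$, and the $g_j$ with $j\in J_1$. There are $O(N^3)=o(n)$ columns. Since $T$ and $T'$ are diagonal, $X$ satisfies the hypothesis of Lemma 6.

Its range $\mathcal A$ contains $\mathcal E_l$. Indeed, a $U$-move enlarges the known space only by the span of its $g_j$, and its output lies in the enlarged space. By (3.4), the input of each $U^T$-move is formed from $r,r'$ and previously computed vectors by linear combinations and at most two multiplications by $T$ or $T'$. The inclusion follows by induction on the moves.

Apply Lemma 6 with $\mu^2=1-p_{l-1}$. This is bounded away from zero with high probability, by the induction hypothesis. The lemma is uniform in $\xi$, so it applies to our random $\xi$ and gives
$$\|P_{\mathcal V_l}v^*\|\le\|P_{\mathcal A}v^*\|\le\|\varphi_\mu(Y^0)+\varphi_\mu'(Y^0)Y^1\|+o_P(1).$$
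By Lemma 4(a), the entries of $Y^0$ and $Y^1$ behave as independent normal variables with variances $p_{l-1}$ and $p_l-p_{l-1}$. Inserting this in (4.7) and using Lemma 1, we get
$$p_l\le\Psi(p_{l-1})+\Psi'(p_{l-1})(p_l-p_{l-1})+o_P(1).$$
The factor $1-\Psi'(p_{l-1})$ is bounded away from zero with high probability. Hence $p_l\le\nu(p_{l-1})+o_P(1)$. Since $\nu$ is continuous and nondecreasing, (4.6) follows.

*Step 4: conclusion.* Let $\Pi'$ be the projection onto $\mathcal G\ominus\mathcal G_k$. The simulated iterate $z^k$ and the output $\hat z$ are $\mathcal F_k$-measurable. By Lemma 4(c), $\Pi'z^k\approx0$ and $\|\Pi'\hat z\|=o_P(1)\|\hat z\|$. Therefore
$$\|\Pi'(z^*-z^k)\|^2\approx1-p_k\ge\mu_k^2-o_P(1).$$
But $\|z^*-z^k\|^2\approx\mu_k^2$ by Theorem 2. So $z^*-z^k\approx\Pi'(z^*-z^k)$, which proves (4.4). Since also $\langle z^k,z^*-z^k\rangle\approx0$, expanding the square gives (4.5). □

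**Corollary 1.** *Let $k(\varepsilon)$ be the least $k$ for which some $k$-step Newton-type method outputs a vector $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$ with high probability. As $\varepsilon\to0$,*
$$k(\varepsilon)\sim\frac{\log(1/\varepsilon)}{\log\sqrt3}\ \text{ in Model I},\qquad k(\varepsilon)\sim\frac{\log\log(1/\varepsilon)}{\log(3/2)}\ \text{ in Model II}.$$

*Proof.* The vector $x$ is a Lipschitz function of $z$, so Algorithm 2.1 achieves error at most $C\mu_k+o_P(1)$.

Conversely, Lemma 4(a) and integration by parts give $\langle x^*,z^*-z^k\rangle\approx\kappa\mu_k^2$, where $\kappa=\alpha/a$ in Model I and $\kappa=1/2$ in Model II. Apply (4.4) to $\hat x$. Since $\|x^*\|$ is bounded with high probability, we get $\|\hat x-x^*\|\ge\kappa\mu_k-o_P(1)$. Theorem 3 completes the proof. □

**Corollary 2.** *In Model I, let $\psi_0,\psi_1,\dots$ be continuously differentiable functions, independent of $n$, with $|\psi_k'|\le1$. Consider a Newton-type method whose calls are the full smoothing Newton steps*
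$$\hat z^{k+1}=Q\big(\psi_k(\hat z^k)+\psi_k'(\hat z^k)(\hat z^{k+1}-\hat z^k)\big).$$
*If its errors at steps $k$ and $k+1$ tend to $\mu_k$ and $\mu_{k+1}$ for some $k\ge1$, then $\psi_k=\varphi_{\mu_k}$.*

*Proof.* By (4.5), $\hat z^k\approx z^k$ and $\hat z^{k+1}\approx z^{k+1}$. Put $f=\psi_k-\varphi_{\mu_k}$. Since $Q^{-1}$ is bounded, $f(z^k)+f'(z^k)\Delta z^k\approx0$. In the limit, the entries of $\Delta z^k$ are centered and independent of those of $z^k$. Hence $\mathbb Ef(\sqrt{\rho_k}Z)^2=0$. As $\rho_k>0$ and $f$ is continuous, $f=0$. □

In particular, no fixed schedule of smoothing parameters makes this iteration optimal at every step when the plus function is smoothed by the CHKS function.

## 5. Numerical values

In this section we evaluate the optimal errors for two problems. The values come from (3.5). They are limits as $n\to\infty$, not results of experiments.

**Problem 5.1.** This is Model I with $\alpha=1/2$. Here $\theta_0=\pi/2$ and $\cos\theta_{k+1}=\sin\theta_k/\theta_k$.

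**Problem 5.2.** Let $M=(A^TA+B)/n$, where $A$ is square, $B$ is skew-symmetric, and the free entries of $A$, $B$ and $q$ are independent standard normal variables. This is the Gaussian analogue of the linear part of Problem 4.3 in [18]. The law of $(M,q)$ is orthogonally invariant, so Model II applies after conditioning on the data up to rotation.

We have $\|B\|/n\to0$, and the spectrum of $A^TA/n$ follows the Marchenko–Pastur law. For $H=(I+2M)^{-1}$ this gives $\operatorname{tr}H/n\to1/2$ and $\operatorname{tr}H^TH/n\to1/3$. Hence $\sigma^2=1/3$ and $\rho_0=1/2$, so that $\chi=\pi$ and $\theta_0=\pi/3$.

Table 1. Optimal relative error $\mu_k$ after $k$ Newton systems

| $k$ | Problem 5.1 | Problem 5.2 |
|---|---|---|
| 0 | 1 | 0.707 |
| 1 | 0.603 | 0.208 |
| 2 | 0.353 | 3.52e-2 |
| 3 | 0.204 | 2.54e-3 |
| 4 | 0.118 | 4.96e-5 |
| 5 | 0.0683 | 1.35e-7 |
| 6 | 0.0394 | 1.93e-11 |

Thus, within the class of Definition 1, five systems are necessary and sufficient to reach relative error $10^{-6}$ in $z$ on large instances of Problem 5.2. Our results do not cover the uniformly distributed entries or the nonlinear term used in [18], nor a number of steps that grows with $n$.
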